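# A Short Convergence Proof for Federated Multi-Agent Deep Reinforcement Learning (Fed-MADRL) With Quantized Uploads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chang, Song, Doan, and Liu bounded the expected squared gradient norm of Fed-MADRL, a federated policy gradient method in which agents upload quantized models. We prove their bound in three short steps, with the same constants and for all positive learning rates. As in their analysis, the local value functions are smooth with bounded gradients, and their average is bounded above. The gradient and quantization errors are conditionally unbiased, and their Euclidean norms have bounded second moments. Measuring random vectors in the root-mean-square norm lets one estimate control both the local drift and the global step. It also supplies a second-moment bound that the original proof uses without establishing it. Under the same assumptions, a change in the last line improves the rate from $O(1/K^{1/4})$ to $O(1/K^{1/3})$ for suitable learning rates, where $K$ is the number of communication rounds.**

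***Index Terms*—Federated learning (FL), Policy gradient, Random quantization, Convergence analysis, Dynamic spectrum access (DSA).**

## I. Introduction

In dynamic spectrum access (DSA), secondary users must learn to share channels while exchanging little information. Chang *et al.* [1] proposed Fed-MADRL for this purpose, building on federated learning (FL) [2]. Each user takes several policy gradient steps and uploads a randomly rounded copy of its model [3]. A controller then moves the shared model part of the way toward the average upload. The use of a second step size to damp rounding noise appeared earlier in distributed optimization [4].

The main theorem of [1] bounds the distance of the shared model from stationarity, as measured by the gradient norm. Its proof, equations (26)–(46) there, separately estimates the first moments of the local drift and of the global step. It rewrites the update around an ideal gradient step, expands each agent's value function, treats four remainder terms, and recombines the agents. One step is also incomplete: (42) needs the second moment of the global step, but is deduced from (29), which bounds only the first moment.

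Related analyses share the basic plan of combining a smoothness inequality with a telescoping sum [5]. Treating a cycle of small steps as one inexact gradient step is classical [6] and is now usual in FL; see the account in [7]. Yu *et al.* [8] bound the local drift under a second-moment assumption. They then use a polarization identity, a variance decomposition, and independence across workers. Ajalloeian and Stich [9] study general biased gradient estimates, and [10], [11] analyze FL without bounded gradients. The results in [8]–[11] go beyond [1] in several respects. However, they restrict the step sizes and have larger leading constants, so they do not give the bound of [1] as stated. We know of no other proof of that bound.

Our proof keeps the basic plan and the drift estimate of [1], [8], and all its tools are standard. The simplification is that the drift estimate is made in the root-mean-square norm, where it also bounds the second moment of the global step. The smoothness inequality can then be applied once, to the joint value function and the actual update. We need no expansion for each agent, no ideal step or auxiliary sequence, no variance decomposition, and no independence between agents.

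This note makes three contributions. 1) We give a short, complete proof of the bound of [1] under Assumptions 1–4 below, which spell out the hypotheses used there. 2) Under the same assumptions, we obtain the rate $O(1/K^{1/3})$ from the same computation. 3) We show by example that the quantization parameter must bound the norm of the whole error vector and cannot in general be taken to be the scalar bin width.

Sections II and III recall the model and the algorithm. Section IV states the results, and Section V concludes. The proofs are in the appendices, and Table I collects the notation.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $N$, $d$ | Numbers of agents and of trainable weights |
| $K$, $\tau$ | Numbers of rounds and of local steps per round |
| $\eta$, $\beta$ | Local and global learning rates |
| $L$, $Z$ | Smoothness constant and gradient bound |
| $\sigma$, $\Delta$ | Root-mean-square bounds on the gradient and quantization errors |
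| $\rho$ | Drift radius $\eta\tau(Z+\sigma)$ |

## II. System Model

There are $N$ agents, and agent $n$ has a differentiable value function $f^n:\mathbb{R}^d\to\mathbb{R}$. In [1], $f^n(\theta)$ is the expected discounted data rate of user $n$ under the policy with weights $\theta$. The agents seek to maximize

$$f(\theta)=\frac1N\sum_{n=1}^N f^n(\theta). \tag{1}$$

As in [1], $f^*=\sup_\theta f(\theta)$ is finite. The wireless model enters the analysis only through the assumptions of Section IV.

## III. Federated Training Algorithm

Fix learning rates $\eta,\beta>0$, integers $\tau,K\ge1$, and a possibly random initial model $\overline\theta_0$. In round $k=0,\dots,K-1$, agent $n$ starts from $\theta^n_{k,0}=\overline\theta_k$ and computes

$$\theta^n_{k,j+1}=\theta^n_{k,j}+\eta\left(\nabla f^n(\theta^n_{k,j})+Y^n_{k,j}\right),\qquad j=0,\dots,\tau-1, \tag{2}$$

where $Y^n_{k,j}$ is the error of its gradient estimate. It uploads the quantized model $Q(\theta^n_{k,\tau})=\theta^n_{k,\tau}-\epsilon^n_k$. The controller sets $\overline\theta_{k+1}=(1-\beta)\overline\theta_k+\frac{\beta}{N}\sum_n Q(\theta^n_{k,\tau})$, that is,

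$$\overline\theta_{k+1}-\overline\theta_k=\frac{\beta}{N}\sum_{n=1}^N\left(\theta^n_{k,\tau}-\overline\theta_k-\epsilon^n_k\right). \tag{3}$$

This is Algorithm 1 of [1], in the form (20)–(22) and (24) analyzed there.

## IV. Convergence Analysis

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathbb{E}$ averages over all randomness, as in the proof in [1]. The following conditions are imposed for all $n$, $k$, and $j$.

**Assumption 1.** *$\mathbb{E}[Y^n_{k,j}\mid\overline\theta_k]=0$ and $\mathbb{E}\|Y^n_{k,j}\|^2\le\sigma^2$.*

**Assumption 2.** *$\|\nabla f^n(\theta)-\nabla f^n(\theta')\|\le L\|\theta-\theta'\|$ for all $\theta,\theta'$.*

**Assumption 3.** *$\|\nabla f^n(\theta)\|\le Z$ for all $\theta$.*

**Assumption 4.** *$\mathbb{E}[\epsilon^n_k\mid\overline\theta_k]=0$ and $\mathbb{E}\|\epsilon^n_k\|^2\le\Delta^2$.*

Assumptions 1–3 are those of [1]. Assumption 4 is recorded there after (24), with the stronger requirement $\|\epsilon^n_k\|\le\Delta$. We have made the conditioning explicit. It follows from unbiasedness given the past, and [1] uses it to discard its terms (35) and (36). The errors may otherwise be arbitrarily correlated.

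**Theorem 1** (Theorem 1 of [1]). *Under Assumptions 1–4, the iterates (2)–(3) satisfy*

$$\min_{0\le k<K}\mathbb{E}\|\nabla f(\overline\theta_k)\|^2\le\frac{f^*-\mathbb{E}[f(\overline\theta_0)]}{\beta\eta\tau K}+L\eta\tau Z(Z+\sigma)+\frac{L\beta\left(\eta\tau(Z+\sigma)+\Delta\right)^2}{2\eta\tau}. \tag{4}$$

*Proof.* The argument is given in Appendix A. □

**Corollary 1.** *Under Assumptions 1–4, with $\rho=\eta\tau(Z+\sigma)$, we also have*

$$\min_{0\le k<K}\mathbb{E}\|\nabla f(\overline\theta_k)\|^2\le\frac{2\left(f^*-\mathbb{E}[f(\overline\theta_0)]\right)}{\beta\eta\tau K}+L^2\rho^2+\frac{L\beta(\rho+\Delta)^2}{\eta\tau}. \tag{5}$$

*Proof.* The argument is given in Appendix B. □

**Remark 1.** *Let $\mathbb{E}[f(\overline\theta_0)]$ be finite, fix $\tau$ and the constants in the assumptions, and take $\beta=K^{-1/2}$. With $\eta=K^{-1/4}$, each term of (4) is $O(1/K^{1/4})$, which is the rate in [1]. With $\eta=K^{-1/6}$, each term of (5) is $O(1/K^{1/3})$. The gain comes from the drift entering quadratically, as it does in the unquantized analysis of [8].*

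**Remark 2.** *The quantizer of [1] rounds each weight at random, without bias, to an endpoint of its bin. Let $\delta$ be the bin width, and suppose, as [1] does, that the weights stay within the quantizer's range. Each coordinate error then has conditional mean zero and variance $\delta^2p(1-p)\le\delta^2/4$, where $p$ is the probability of rounding up. Hence Assumption 4 holds with $\Delta=\delta\sqrt d/2$. The paper [1] uses the one symbol $\Delta$ for both the bin width and the norm bound. Its proof uses the norm bound, and this reading is necessary: Appendix C shows that (4) can fail if $\Delta$ is replaced by $\delta$.*

## V. Conclusion

Under Assumptions 1–4, the convergence bound for Fed-MADRL follows from one estimate for the length of the global step, one for its direction, and one use of smoothness. The same estimates give the rate $O(1/K^{1/3})$. We have not examined whether this rate is optimal.

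## Appendix A: Proof of Theorem 1

For a random vector $X$, write $\lvert X\rvert=(\mathbb{E}\|X\|^2)^{1/2}$. This is the norm of the inner product $\mathbb{E}\langle X,X'\rangle$, so it obeys the triangle and Cauchy–Schwarz inequalities. Fix a round $k$ and put

$$x=\overline\theta_k,\qquad x^+=\overline\theta_{k+1},\qquad x^n_j=\theta^n_{k,j},\qquad g=\nabla f(x),\qquad \rho=\eta\tau(Z+\sigma).$$

*Length of the step.* By Assumptions 1 and 3, each local step in (2) satisfies $\lvert x^n_{j+1}-x^n_j\rvert\le\eta(Z+\sigma)$. The triangle inequality, (3), and Assumption 4 therefore give

$$\lvert x^n_j-x\rvert\le\rho\quad(0\le j\le\tau),\qquad \lvert x^+-x\rvert\le\beta(\rho+\Delta). \tag{6}$$

*Direction of the step.* Since $g$ is a bounded function of $x$, Assumptions 1 and 4 give $\mathbb{E}\langle g,Y^n_{k,j}\rangle=\mathbb{E}\langle g,\epsilon^n_k\rangle=0$. By Assumption 2 and (6), $\lvert\nabla f^n(x^n_j)-\nabla f^n(x)\rvert\le L\rho$. Using (2)–(3), then Cauchy–Schwarz, and then (1), we get

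$$\begin{aligned}
\mathbb{E}\langle g,x^+-x\rangle
&=\frac{\beta\eta}{N}\sum_{n=1}^N\sum_{j=0}^{\tau-1}\mathbb{E}\langle g,\nabla f^n(x^n_j)\rangle\\
&\ge\frac{\beta\eta}{N}\sum_{n=1}^N\sum_{j=0}^{\tau-1}\Big(\mathbb{E}\langle g,\nabla f^n(x)\rangle-L\rho\lvert g\rvert\Big)
=\beta\eta\tau\left(\lvert g\rvert^2-L\rho\lvert g\rvert\right).
\end{aligned} \tag{7}$$

*Gain in value.* The average $f$ inherits Assumptions 2 and 3. Integrating $\nabla f$ along the segment from $x$ to $x^+$ gives $f(x^+)-f(x)\ge\langle g,x^+-x\rangle-\frac L2\|x^+-x\|^2$. The left side is integrable because $f$ is $Z$-Lipschitz. By (6) and (7),

$$\mathbb{E}[f(x^+)-f(x)]\ge\beta\eta\tau\left(\lvert g\rvert^2-L\rho\lvert g\rvert\right)-\frac{L\beta^2}{2}(\rho+\Delta)^2. \tag{8}$$

Over the $K$ rounds, the left sides of (8) add up to at most $D=f^*-\mathbb{E}[f(\overline\theta_0)]$. So in some round the left side is at most $D/K$, and in that round

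$$\lvert g\rvert^2\le\frac{D}{\beta\eta\tau K}+L\rho\lvert g\rvert+\frac{L\beta(\rho+\Delta)^2}{2\eta\tau}. \tag{9}$$

Since $\lvert g\rvert\le Z$, this proves (4). □

## Appendix B: Proof of Corollary 1

In (9), use $L\rho\lvert g\rvert\le\frac12\lvert g\rvert^2+\frac12L^2\rho^2$. Subtracting $\frac12\lvert g\rvert^2$ and doubling gives (5). □

## Appendix C: Example for Remark 2

Take $d=64$, $N=\tau=\beta=1$, $\eta=1/4$, and $\sigma=0$. Let

$$f(\theta)=\begin{cases}-\|\theta\|^2/2,&\|\theta\|\le4,\\ 8-4\|\theta\|,&\|\theta\|>4.\end{cases}$$

Then $-\nabla f$ is the projection onto the ball of radius $4$. Thus Assumptions 1–3 hold with $L=1$ and $Z=4$, and $f^*=0$.

Use the quantizer with the single bin $[-\frac12,\frac12]$, so that $\delta=1$, and start at a vertex of the cube $[-\frac12,\frac12]^{64}$. Every vertex $x$ has norm $4$. The local step sends $x$ to $3x/4$, which lies inside the cube, and rounding returns a vertex. Hence $\|\nabla f(\overline\theta_k)\|^2=16$ for every $k$. With $\delta$ in place of $\Delta$, the right side of (4) equals $32/K+4+8$, which is less than $16$ for $K>8$. □
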